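# Counting the Rays of the Isbell Completion of a Language Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaubert and Vlassopoulos attach to a language model a directed metric on texts, a polyhedron which is the $(\min,+)$ span of the text vectors, and an Isbell completion which is their $(\max,+)$ span. We ask how large the Isbell completion is. Take all texts of at most $n$ words over a fixed vocabulary of $q\ge2$ words, with the two sided subtext order. The completion is then a union of extremal rays of the polyhedron, and we prove that the number of these rays is
$$\Theta\Big((4q)^n\,e^{-cn^{1/3}}\,n^{-11/6-\log_q4}\Big),\qquad c=3\big(\tfrac{\pi}{2}\log 4q\big)^{2/3}.$$
This is also the size of the Dedekind–MacNeille completion of the substring order. We then describe a typical ray. It is a $(\min,+)$ combination of about $n/2$ text vectors, and the longest text in its support has about $(2\pi^2n/\log4q)^{1/3}$ words.

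## 1. Overview

A language model gives a probability $\Pr(b|a)$ to each extension $b$ of a text $a$. Building on [BTV], Gaubert and Vlassopoulos [GV] read $d(a,b)=-\log\Pr(b|a)$ as a directed metric on the set $\mathcal L$ of texts, and represent a text $b$ by the vector $Y(b)=d(-,b)$.

These vectors span two spaces. Their $(\min,+)$ span is a polyhedron $P(\mathcal L)$. Their $(\max,+)$ span is the Isbell completion $\tilde I(\mathcal L)$, the metric analogue of a lattice of formal concepts [W]. It lies between the texts and the polyhedron, and it is natural to ask where.

*How many concepts does a language have?*

As suggested in [GV, Section 2], we let the language contain every string of words, and we filter it by length. Let $\mathcal L_n$ be the set of texts of at most $n$ words over a vocabulary of size $q$. It has $\Theta(q^n)$ elements, while $P(\mathcal L_n)$ has at least $2^{q^n}$ extremal rays.

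In Section 2 we see that $\tilde I(\mathcal L_n)$ is a union of some of these rays. There is one for each set which arises as the set of common subtexts of a nonempty family of texts. We call these sets *concepts* and denote their number by $N_n$. Our main result (Theorem 1) is
$$N_n=\Theta\Big((4q)^n\,e^{-cn^{1/3}}\,n^{-11/6-\log_q4}\Big),\qquad c=3\big(\tfrac{\pi}{2}\log 4q\big)^{2/3}.$$
For a vocabulary of two words this reads $\Theta(8^ne^{-cn^{1/3}}n^{-23/6})$, with $c\approx6.60$.

Informally, the formula arises as follows. A concept is described by a window which slides along a text, and the length of the window traces a lattice path (Section 3). A cyclic text of $\ell$ words together with a closed path gives about $(4q)^\ell$ choices. To write a cyclic text on a line we must cut it and repeat one window, so $\ell$ plus the height of the path should be at most $n$. Windows much shorter than $\log_qn$ recur elsewhere in the text, so the path should stay above that height. Summing over strips of width $D$ and dividing by the rotations suggests
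$$\frac1n\,(4q)^{n-\log_qn}\sum_D(4q)^{-D}e^{-\pi^2n/D^2}.$$

In Section 4 we turn this into a lower bound. The harder part is the upper bound, since concepts need not arise in this way. We encode a concept using a text which contains it but omits one carefully chosen text outside it. The omission forces a repeat in the text and two long straight runs in the path. Sections 5 and 6 give the estimates on texts and on paths, and Section 7 combines them.

In Section 8 we describe a typical concept (Theorem 2). *It consists of texts of length $O(n^{1/3})$, yet every text containing it has length $n-O(n^{1/3})$.* Section 9 collects some comments.

We know of no earlier estimate of $N_n$. The polyhedral geometry of Isbell completions of real matrices is studied in [GJST], and the computation of substring concepts from data in [F]. Tan and Shallit [TS] count sets of subtexts of one fixed length of a single text.

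The source of the stretched exponential is known. McKay and Beaton showed that Dyck paths of length $2n$, weighted by $y^{-\text{height}}$ with $y>1$, have total weight of order $4^n\exp\big(-3(\frac\pi2\log y)^{2/3}n^{1/3}\big)n^{-5/6}$. See [G], the introduction of [EFW], and the related computation in [BGJL, Section 3]. What we prove is that concepts are governed by a sum of this kind, with $y=4q$ and a floor at height $\log_qn$.

## 2. From the Isbell completion to common subtexts

Let $W$ be a vocabulary of $q\ge2$ words. As in [GV], a *word* is a single symbol and a *text* is a string of words. The set $\mathcal L_n$ consists of all texts of length at most $n$, including the empty text $a_0$. We write $a\le b$ if $b=xay$ for some texts $x,y$, and we put $(w)_l=\{a:a\le w\}$.

A probabilistic language model on $\mathcal L_n$ is a function $\Pr(b|a)$ which is positive exactly when $a\le b$, and which satisfies $\Pr(b'|a)=\Pr(b'|b)\Pr(b|a)$ for $a\le b\le b'$. Put $d(a,b)=-\log\Pr(b|a)$ and $f(a)=d(a_0,a)$. Then $d(a,b)=f(b)-f(a)$ if $a\le b$, and $d(a,b)=\infty$ otherwise.

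The polyhedron $P(\mathcal L_n)$ is defined by the inequalities $x_a\le x_b+d(a,b)$. For a nonempty lower set $C$, put $x^C_a=-f(a)$ if $a\in C$ and $x^C_a=\infty$ otherwise. Since $a_0\in\mathcal L_n$, the extremal rays of $P(\mathcal L_n)$ are exactly the sets $\mathbb R+x^C$ [GV, Section 3.2].

Apart from the two constant vectors $\pm\infty$, which we disregard, the Isbell completion $\tilde I(\mathcal L_n)$ consists of the vectors $\max_{w\in S}(\lambda_w+Y(w))$ with $\emptyset\ne S\subset\mathcal L_n$ and $\lambda_w\in\mathbb R$ [GV, Section 8].

**Definition 1.** A *concept* is a set $\bigcap_{w\in S}(w)_l$ with $\emptyset\neq S\subset\mathcal L_n$. The number of concepts is $N_n$.

The concepts, together with a top element, form the Dedekind–MacNeille completion of $\mathcal L_n$.

**Proposition 1.** *The Isbell completion $\tilde I(\mathcal L_n)$ is the disjoint union of the extremal rays $\mathbb R+x^C$, where $C$ runs over the concepts.*

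*Proof.* We have $Y(w)=f(w)+x^{(w)_l}$. Therefore
$$\max_{w\in S}(\lambda_w+Y(w))=\max_{w\in S}(\lambda_w+f(w))+x^C,\qquad C=\bigcap_{w\in S}(w)_l.\qquad\square$$

**Example 1.** Let $x,y,z$ be distinct words and let $C$ be the lower set generated by $xy$ and $yz$. It is not a concept for $n=3$, since the only text containing it is $xyz$. It is a concept for $n=4$, since $C=(xyz)_l\cap(xyyz)_l$. Omitting $xyz$ costs a second copy of the overlap $y$.

From now on $q$ is fixed, $n$ is large, and implied constants may depend on $q$. We put
$$L=\lfloor\log_qn\rfloor,\qquad h_n=\Big(\frac{2\pi^2n}{\log4q}\Big)^{1/3},\qquad \lambda_D=2\cos\frac\pi D,$$
$$F_n(D)=(4q)^{-D}e^{-\pi^2n/D^2},\qquad M_n=\frac{(4q)^{n-L}}n\sum_{D\ge1}F_n(D).$$
The function $-\log F_n$ is convex. Its minimum is $cn^{1/3}=\frac32h_n\log4q$, attained at $h_n$, and its second derivative is of order $n^{-1/3}$ on $[h_n/2,2h_n]$. Hence $\sum_DF_n(D)=\Theta(n^{1/6}e^{-cn^{1/3}})$, and
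$$M_n=\Theta\Big((4q)^ne^{-cn^{1/3}}n^{-11/6-\log_q4}\Big).\tag{1}$$
For the same reason, the terms with $|D-h_n|\le n^{1/6}$ form a proportion of the sum which is bounded below. If $R_n\to\infty$, the terms with $|D-h_n|>R_nn^{1/6}$ form a vanishing proportion.

## 3. From concepts to Dyck paths

For a text $w=w_1\cdots w_n$ we write $w(i,j]=w_{i+1}\cdots w_j$. Let $C\subset(w)_l$ be a lower set containing every word of $w$. For $0\le i\le n$, let $\phi(i)$ be the largest $j\le n$ with $w(i,j]\in C$, and put $\phi(-1)=0$. The function $\phi$ is nondecreasing, and $\phi(i)>i$ for $i<n$.

**Definition 2.** The *states* are the pairs $(i,j)$ with $\phi(i-1)\le j\le\phi(i)$. The state $(i,j)$ has *text* $w(i,j]$ and *height* $j-i$. In lexicographic order, the heights form a Dyck path with $2n$ steps, called the *profile* of $C$ in $w$.

An up step increases $j$ and a down step increases $i$. A *valley* is a state between a down step and an up step, and a *peak* is a state between an up step and a down step.

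The set $C$ is the lower set generated by the texts of the states. *Thus $w$ and the profile determine $C$.*

**Remark 1.** Texts are described by similar walks in the hierarchical graph used for the shortest superstring problem [GKLMN]. The gaps and branching texts defined next are known as minimal forbidden words [CMR] and special factors.

**Definition 3.** Let $C$ be a lower set containing $W$. A *gap* of $C$ is a text $avb\notin C$ with $a,b\in W$ and $av,vb\in C$. We call $v$ its *core*.

A text $x$ is *right branching* if $xb\in C$ for two different words $b$, and *left branching* if $ax\in C$ for two different words $a$. We denote by $r(v)$ the greatest length of a right branching suffix or a left branching prefix of $v$.

Suffixes of right branching texts are right branching, and likewise on the left. At a valley $(i,j)$ we have $j=\phi(i-1)<\phi(i)$, so $w(i-1,j+1]$ is a gap. *The text of every valley is therefore the core of a gap.*

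A gap which does not occur in $w$ also leaves a trace on the profile.

**Lemma 1.** *Let $W\subset C\subset(w)_l$. Let $avb\not\le w$ be a gap with $r(v)<|v|$. Then $v$ has two occurrences $w(i,j]$ and $w(i',j']$ with the following properties.*

1. *The first is preceded by $a$ and not followed by $b$. The second is followed by $b$ and not preceded by $a$.*
2. *The profile descends from height $|v|$ to height $r(v)$ with the right end fixed at $j$. It climbs from height $r(v)$ to height $|v|$ with the left end fixed at $i'$.*

*Proof.* Occurrences of $av$ and of $vb$ in $w$ give the first statement.

For $i\le g<j-r(v)$, the suffix $x=w(g,j]$ of $v$ satisfies $xb\in C$ and is not right branching. This occurrence of $x$ is not followed by $b$, so $\phi(g)=j$. This gives the descent.

Next, $\phi(i')\ge j'$. Suppose $\phi(i'-1)>i'+r(v)$. Then $i'\geq1$, and the prefix $x$ of $v$ of length $r(v)+1$ satisfies $w_{i'}x\in C$ and $ax\in C$, with $w_{i'}\ne a$. This contradicts the definition of $r(v)$, and we get the climb. $\square$

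We will apply the lemma to a gap which is long and branches little. Put $p_0=\lfloor h_n/100\rfloor$. An integer $p\ge1$ is a *period* of $v$ if $v_g=v_{g+p}$ whenever both are defined. In particular every $p\ge|v|$ is a period.

**Definition 4.** A gap with core $v$ is *regular* if $r(v)\le p_0$ and $v$ has no period $p\le p_0$. Its *score* is $|v|-4\rho(v)$, where $\rho(v)=\max(r(v)-L,0)$.

## 4. Cyclic texts define many concepts

The construction below cuts a cyclic text at the price of one overlap, a familiar device for superstrings [BJLTY].

**Proposition 2.** *We have $N_n=\Omega(M_n)$.*

*Proof.* Let $K_0$ be a large constant integer. Fix an integer $D$ with $|D-h_n|\le n^{1/6}$ and put $\ell=n-L-K_0-D$. Consider pairs $(z,y)$ where

- $z$ is a bi-infinite text of period $\ell$;
- $y=(y_0,\dots,y_{2\ell})$ is a closed path with steps $\pm1$ and heights in $L+K_0+\{1,\dots,D-1\}$.

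Start from the state $(0,y_0)$. Increase the right end at each up step and the left end at each down step, and extend periodically in both directions. The state $(i,j)$ has text $z(i,j]$. Let $C$ be the lower set generated by these texts. Call the pair *good* if the text of each state $(i,j)$ occurs in $z$ only at the translates of $(i,j]$ by multiples of $\ell$.

*Most pairs are good.* Fix a state of height $h$ and a shift $g\not\equiv0\pmod\ell$. The $h$ equations $z_x=z_{x+g}$, for $i<x\le j$, form a forest on $\mathbb Z/\ell$. Indeed $h\le\ell/2$, so the interval contains no coset of a nontrivial subgroup. The equations therefore hold for a proportion $q^{-h}$ of the texts $z$.

Let $T$ be the adjacency matrix of the path $\{1,\dots,D-1\}$. Diagonalizing it gives
$$T^{2\ell}(x,x)=\frac2D\sum_{k=1}^{D-1}\sin^2\frac{\pi kx}D\Big(2\cos\frac{\pi k}D\Big)^{2\ell}=O\big(x^2D^{-3}\lambda_D^{2\ell}\big),$$
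since the terms with $1<k<D-1$ contribute $\lambda_D^{2\ell}e^{-\Omega(n^{1/3})}$. The number of pairs which are not good is thus at most
$$q^\ell\cdot\ell\cdot2\ell\sum_xq^{-L-K_0-x}\,T^{2\ell}(x,x)=O\big(q^{-K_0}\big)\,q^\ell\lambda_D^{2\ell},$$
with a constant independent of $K_0$. There are $q^\ell\operatorname{tr}T^{2\ell}\ge q^\ell\lambda_D^{2\ell}$ pairs in all. We fix $K_0$ so that at least half are good.

*A good pair gives a concept.* For each state put $w_{i,j}=z(i,j+\ell]$. This text has length at most $n$, and it contains $C$ because it covers a full period of states.

Conversely, let $x=z(i_0,j_0]$ be a subtext of every $w_{i,j}$. Let $(i_0,j)$ be the last state with left end $i_0$. If $j\ge j_0$ then $x\in C$. Otherwise $x$ contains the text $v$ of the state $(i_0+1,j)$ with a word on each side. But $v$ occurs in $w_{i_0+1,j}$ only as a prefix and as a suffix, a contradiction. Hence $C=\bigcap(w_{i,j})_l$.

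*The concept determines the pair up to rotation.* The interval of one peak never contains that of another. By goodness, the maximal elements of $C$ are therefore exactly the texts of the peaks.

Let $X$ be the text of a peak $(i,j)$ and let $(i',j)$ be the next valley. For $i<g\le i'$, the pair $(g,j)$ is a state. By goodness, a maximal element beginning with $z(g,j]$ is the text of a peak with left end $g$. There is no such peak for $g<i'$, and exactly one for $g=i'$. So the text of the next valley is the longest proper suffix of $X$ which begins a maximal element, and that element is the text of the next peak.

It follows that $C$ determines the cyclic sequence of texts of states. It thus determines $\ell$ and $D$, and it comes from at most $2\ell$ good pairs.

Finally, $\lambda_D^{2\ell}=\Omega(4^\ell e^{-\pi^2n/D^2})$. Each $D$ gives $\Omega\big(n^{-1}(4q)^{n-L}F_n(D)\big)$ concepts, and we sum over $D$. $\square$

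## 5. Repetitions in a random text

### 5.1. A text with a repeat is a labelled graph

Fix integers $\alpha\ge0$, $p>p_0$ and $0\le m\le6h_n$ with $\alpha+p+m\le n$. Let $\mathbb P$ be the uniform distribution on the $q^{n-m}$ texts of length $n$ with
$$w(\alpha,\alpha+m]=w(\alpha+p,\alpha+p+m].\tag{2}$$
In the directed path $1\to2\to\dots\to n$, identify $i$ with $i+p$ for $\alpha<i\le\alpha+m$. Call the resulting simple directed graph $\Gamma$. Then $w$ is a labelling of the vertices of $\Gamma$ by independent uniform words. Each vertex represents at most $m/p+2\le\Lambda:=602$ positions.

If $m=0$, then $\Gamma$ is a path. Otherwise it is a cycle of length $p$ with an incoming tail and an outgoing tail, possibly empty. At most one vertex, the *fork*, has two successors. At most one vertex, the *merge*, has two predecessors.

We call $w$ *folded* if no vertex has two successors with the same label or two predecessors with the same label. For $m\ge1$ this says that the repeat (2) cannot be extended on either side.

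A *$k$-path* is a directed path with $k$ vertices, where always $k\le p_0/2$. At most two $k$-paths start at each vertex, so there are at most $2n$ in all. Distances in $\Gamma$ ignore orientation, and a ball of radius $k$ has $O(k)$ vertices.

We say that a $k$-path $I'$ *matches* a $k$-path $I$ if they carry the same text and have different vertices at every index. We use two facts.

**(a)** *If $w$ is folded, then distinct $k$-paths with the same text match.* Indeed, a common vertex at one index would propagate to the neighbouring indices.

**(b)** *Given all labels outside $I$, a fixed $I'$ matches $I$ with probability at most $q^{-k}$.* Indeed, $I\cup I'$ has fewer than $p$ vertices, so it is a forest. Thus $I\cap I'$ is empty or a single subpath, on which the two indexings differ by a constant. If this constant is zero there is no match. Otherwise the equations determine the labels of $I$ one after another.

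**Lemma 2.** *Let $I_1,\dots,I_J$ be $k$-paths at mutual distance at least $k$, and suppose $2nq^{-k}\le1$. The probability that each is matched by some $k$-path is at most $2^J(2nq^{-k})^{J/3}$.*

*Proof.* Suppose $I_j'$ matches $I_j$ for every $j$. Draw an arrow $j\to i$ when $i\ne j$ and $I_j'$ meets $I_i$. At most one arrow leaves each index, so this graph is $3$-colourable. Hence some set $S$ of $\lceil J/3\rceil$ indices contains no arrow.

There are at most $2^J(2n)^{|S|}$ choices of $S$ and $(I'_j)_{j\in S}$. Fix one, and condition on the labels outside $\bigcup_{j\in S}I_j$. The $|S|$ matchings are then independent, and (b) applies to each. $\square$

The next lemma allows the paths to overlap. By a successor of a path we mean a successor of its last vertex.

**Lemma 3.** *Let $J=28$, $\varepsilon=1/(4J^2)$ and $k=L+s$ with $0\le s\le\varepsilon L$. Let $I_1,\dots,I_J$ be $k$-paths with distinct last vertices, each having exactly one successor. Consider the event that $w$ is folded and that, for each $j$, some $k$-path $I'_j$ with the same text as $I_j$ has a successor labelled differently from the successor of $I_j$. This event has probability $O(q^{-Js})$.*

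*Proof.* Let $V$ be the set of vertices within distance $k$ of the fork or of some $I_j$, and put $k'=\lfloor k/(2J)\rfloor$. By (b), the probability that two $k'$-paths inside $V$ match is $O(k^2q^{-k'})=O(q^{-Js})$. Assume that this does not happen and that the event holds.

By (a), $I'_j$ matches $I_j$. So $I'_j$ is not contained in $V$, and hence it avoids the fork and all the $I_i$.

We claim that $I'_i$ and $I'_j$ share fewer than $k'$ vertices when $i\ne j$. Suppose they share at least $k'$. Since they avoid the fork, their common part ends one of them, say $I'_i$. Let $Q'$ consist of the last $k'$ vertices of $I'_i$. Let $Q$ be the subpath of $I_j$ at the indices which $Q'$ occupies in $I'_j$.

Then $Q$ has the same text as the last $k'$ vertices of $I_i$. Both lie in $V$, so they coincide by (a). The last vertex of $I_i$ therefore lies on $I_j$, and it is not the last vertex of $I_j$. So the successors of $I_i$ and $I'_i$ lie at the same index of $I_j$ and $I'_j$. They have the same label, a contradiction. This proves the claim.

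Now expose the labels on all the $I_i$, and then choose and expose $I'_1,\dots,I'_J$ in turn. Each must carry a prescribed text. There are at most $2n$ choices of $I'_j$ disjoint from the earlier ones, and each succeeds with probability $q^{-k}$. There are $O(k)$ other choices, and by the claim we need only consider those with at least $k/2$ unexposed vertices. The total probability is at most
$$\big(2nq^{-k}+O(k)q^{-k/2}\big)^J=O(q^{-Js}).\qquad\square$$

By symmetry, the lemma also holds with first vertices and predecessors.

### 5.2. High valleys and low valleys are unlikely

Let $A$ be a large constant, fixed in the next proof. To a Dyck path $\gamma$ with $2n$ steps and an integer $H\ge2p_0$ we attach three integers:

- $\mu$ is the minimum of $L$ and the heights of the valleys of $\gamma$;
- $t=L-\mu$;
- $s\geq0$ is least such that fewer than $A(s+1)$ valleys are higher than $H+4s$.

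We say that $w$ *fits* $(\gamma,H)$ if $w$ is folded and $\gamma$ is the profile in $w$ of a lower set $C\supset W$ whose regular gaps all have score at most $H$.

**Proposition 3.** *If $\gamma$ has at most $2n/3$ valleys, then*
$$\mathbb P\big(w\text{ fits }(\gamma,H)\big)=O\big(q^{-14s}\exp(-q^{t-2}/48)\big).$$

*Proof.* We prove the bounds $O(q^{-28s})$ and $O(\exp(-q^{t-2}/24))$ separately, and take their geometric mean.

*High valleys.* We may assume $s\ge1$. Then at least $As$ valleys are higher than $H+4(s-1)$. Distinct valleys have distinct left ends and distinct right ends. So at most $2\Lambda$ of them end at the fork or begin at the merge, and we discard these.

Put $k=L+\min(s,\lfloor\varepsilon L\rfloor)$. Suppose that $w$ fits, and let $v$ be the text of a remaining valley. Either its gap is not regular, or $4\rho(v)\ge|v|-H>4(s-1)$, in which case $r(v)\ge L+s$. Thus one of the following holds:

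1. $v$ has a period at most $p_0$;
2. the last $k$ words of $v$ form a right branching text;
3. the first $k$ words of $v$ form a left branching text.

In case 1, since $|v|>2p_0$ and $p>p_0$, the last $k$-path of the valley is matched by one of its $p_0$ nearest translates to the left. In case 2, since $C\subset(w)_l$, the last $k$-path has a partner as in Lemma 3, and so it is matched. Case 3 is symmetric to case 2.

Suppose $s\le\varepsilon L$. We take $A\ge58\Lambda$ and keep just $56\Lambda$ of the valleys. Case 1 occurs for one of them with probability $O(p_0q^{-L})=O(q^{-28s})$. Otherwise half of them are in case 2, or half are in case 3. Among these, $28$ have distinct last vertices, respectively distinct first vertices. Lemma 3 and a union bound over $O(1)$ choices give $O(q^{-28s})$.

Suppose $s>\varepsilon L$. We greedily select $J'\ge c_1As/L$ valleys whose last $k$-paths are at mutual distance at least $k$, and whose first $k$-paths are too. Here $c_1>0$ is an absolute constant, because each selected valley excludes $O(\Lambda k)$ others. At least half of the last paths are matched, or at least half of the first paths are. By Lemma 2 this has probability at most
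$$2\cdot4^{J'}(2nq^{-k})^{J'/6}\le q^{-\varepsilon LJ'/7}.$$
This is at most $q^{-28s}$ once $A\ge196/(c_1\varepsilon)$.

*Low valleys.* We may assume $t\ge1$. Fix a valley $(i,j)$ of height $\mu$, and put $u=w(i-1,j+1]$ and $k=\mu+2$. If $w$ fits, then $u\notin C$.

Let $0\le g\le n-k$. If $\phi(g)<g+k$, then the state $(g+1,\phi(g))$ has height at most $\mu$ and lies on a descent ending in a valley. So it is itself that valley. Hence all but at most $2n/3$ of the windows $(g,g+k]$ carry a text of $C$, and $\gamma$ determines which ones.

Remove the windows which meet $(\alpha+p,\alpha+p+m]$ or contain a position identified with one in $(i-1,j+1]$. At least $n/4$ windows remain. The words at the positions they cover are independent, uniform and independent of $u$. If $w$ fits, none of these windows carries $u$.

Condition on $u$, and group the windows by the value of $\lfloor g/k\rfloor$. Let $X$ count the occurrences of $u$ in one group. Two windows shifted by $x<k$ both carry $u$ with probability at most $q^{-k-x}$. Therefore $\mathbb EX^2\le3\,\mathbb EX$, and $\mathbb P(X>0)\ge\mathbb EX/3$.

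Groups of the same parity are independent, and one parity contains at least $n/8$ windows. So $u$ is avoided with probability at most $\exp(-nq^{-k}/24)\le\exp(-q^{t-2}/24)$. $\square$

## 6. Paths with few high valleys

We now show that any fixed penalty on valleys above a level $U$ acts like a ceiling at height $U+O(1)$. We write $x_+=\max(x,0)$.

**Proposition 4.** *Let $0<\theta<1$. There are $\kappa>1$ and an integer $K$ such that the following holds whenever $U-\mu$ is large enough. For integers $x,y\in[\mu,U]$ put*
$$Z_\tau(x,y)=\sum_\gamma\theta^{\#\{\text{valleys of }\gamma\text{ higher than }U\}}\,\kappa^{(\max\gamma-U-2)_+},$$
*where $\gamma$ runs over the paths from $x$ to $y$ with $\tau$ steps $\pm1$ which never go below $\mu$. Let $D=U-\mu+K$. If $x$ and $y$ are within distance $\delta$ of the set $\{\mu,U\}$, then*
$$\sum_{\tau\ge0}\lambda_D^{-\tau}Z_\tau(x,y)=O\big((\delta+1)^2\big),\qquad \lambda_D^{-\tau}Z_\tau(x,y)=O\Big(\frac{(\delta+1)^2}{\tau+1}\Big).$$
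*The constants depend only on $\theta$.*

*Proof.* We first move the penalty from valleys to heights. There are $\mathrm{Cat}_{j-1}$ excursions above $U$ of length $2j$. By Narayana's formula, at most $\binom{j-1}i^2$ of them have $i$ valleys. So their total weight $\sum\theta^{\#\text{valleys}}$ is at most $(1+\sqrt\theta)^{2j-2}$. It is also strictly less than $\mathrm{Cat}_{j-1}$ for each $j\ge3$. Since $(1+\sqrt\theta)^2<4$, there is $\kappa>1$ such that it is at most $\kappa^{-3j}\mathrm{Cat}_{j-1}$ for all $j\ge3$.

Such an excursion rises at most $j$ above $U$. Including the factor $\kappa^{(\max-U-2)_+}$, the total weight is therefore at most $\kappa^{-2j}\mathrm{Cat}_{j-1}$. This is no more than the total obtained by giving the weight $\kappa^{-1}$ to each visit above $U+2$. For $j\le2$ both totals equal $1$.

Hence $Z_\tau(x,y)\le T^\tau(x,y)$, where $T$ is the symmetric matrix on the heights $h\geq\mu$ with nonzero entries
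$$T(h,h+1)=T(h+1,h)=\sqrt{\omega_h\omega_{h+1}},\qquad\omega_h=\begin{cases}1&h\le U+2,\\ \kappa^{-1}&h>U+2.\end{cases}$$
We truncate $T$ at an arbitrarily large height. The bounds below do not depend on the truncation.

Write $\lambda=\lambda_D$ and $G=\sum_\tau\lambda^{-\tau}T^\tau$. In $G$, the excursions above $U+2$ have total weight at most $\sum_j\mathrm{Cat}_{j-1}\lambda^{-2j}\kappa^{1-2j}$. As $\lambda\to2$ this tends to a number less than $\frac12$. So there is a constant $K'$ such that it is at most $K'/(2K'+2)$ when $U-\mu$ is large.

By the gambler's ruin formula, $K'/(2K'+2)$ is the sum of $2^{-\text{length}}$ over the excursions of height at most $K'$. Since $\lambda\le2$, it follows that $G(x,x)$ is at most the corresponding sum over unweighted paths in the strip $[\mu,U+2+K']$.

Take $K=K'+5$, so that this strip has $D-2$ heights. With $\xi=x-\mu+1$, inverting its tridiagonal matrix gives
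$$G(x,x)\le\lambda\,\frac{\sin(\pi\xi/D)\,\sin(\pi(\xi+1)/D)}{\sin^2(\pi/D)}\le2\big(\min(\xi,D-\xi)+1\big)^2=O\big((\delta+1)^2\big).$$

As $G(x,x)$ is finite and $T$ is irreducible, the spectral radius of $T$ is less than $\lambda$. So $G$ is positive definite, and $G(x,y)\le\sqrt{G(x,x)G(y,y)}$. This is the first bound.

Put $a_j(x)=\lambda^{-2j}T^{2j}(x,x)$. By the spectral theorem $a_j(x)$ is nonincreasing in $j$, so $a_j(x)\le G(x,x)/(j+1)$. The spectral theorem and Cauchy–Schwarz also give $\lambda^{-\tau}T^\tau(x,y)\le\sqrt{a_j(x)a_j(y)}$ for $j=\lfloor\tau/2\rfloor$. This is the second bound. $\square$

We use the proposition with $\theta=2^{-1/A}$. A path with fewer than $A(s+1)$ valleys higher than $U$ then receives a factor of at least $2^{-s-1}$ from $\theta$.

## 7. Counting all the rays of the Isbell completion

**Theorem 1.** *Fix $q\ge2$ and let $c=3(\frac\pi2\log4q)^{2/3}$. For every probabilistic language model on $\mathcal L_n$, the number of extremal rays of $P(\mathcal L_n)$ contained in $\tilde I(\mathcal L_n)$ is*
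$$N_n=\Theta\Big((4q)^n\,e^{-cn^{1/3}}\,n^{-11/6-\log_q4}\Big).$$

*Proof.* By (1) and Propositions 1 and 2, it remains to prove $N_n=O(M_n)$.

Suppose first that a concept $C$ does not contain $W$. Take a text containing $C$ and delete the words outside $C$. The new text still contains $C$, and it uses at most $q-1$ different words. Encoding by profiles shows that there are $O((4q-4)^n)$ such concepts. From now on we assume $W\subset C$.

*Choosing a text.* Let $H$ be the maximum of $2p_0$ and the scores of the regular gaps of $C$.

If $H=2p_0$, let $w$ be any text of length $n$ containing $C$.

If $H>2p_0$, choose a regular gap $avb$ of score $H$. Put $\rho=\rho(v)$ and $m=|v|=H+4\rho$. *Since $C$ is a concept, some $w\in\mathcal L_n$ contains $C$ and omits $avb$.* Appending words different from $b$, we may take $|w|=n$. Lemma 1 gives two occurrences of $v$, so $w$ satisfies (2) for some $\alpha$ and $p$. The shift $p$ is a period of $v$, so $p>p_0$. By part 1 of that lemma, $w$ is folded.

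In both cases let $\gamma$ be the profile of $C$ in $w$. It suffices to count the pairs $(w,\gamma)$.

*Two negligible families.* By the Chernoff bound for the number of changes of direction, at most $(4q)^ne^{-\Omega(n)}$ pairs have more than $2n/3$ valleys. Since $q^3\ge4q$, the number of pairs with $m>6h_n$ is at most
$$n^3\,4^nq^{n-6h_n}\le n^3(4q)^ne^{-\frac43cn^{1/3}}.$$
Both numbers are $o(M_n)$, and we discard these pairs.

For the others, define $\mu,t,s$ as in Section 5.2, and put
$$U=H+4s,\qquad D=U-\mu+K=H-L+4s+t+K.$$
The path $\gamma$ begins with $\mu$ up steps and ends with $\mu$ down steps. In between it never goes below $\mu$. We will use $\lambda_D\le2e^{-\pi^2/(2D^2)}$.

*The case $H=2p_0$.* Fix $s$ and $t$. By Proposition 4 there are $O(2^s4^ne^{-\pi^2n/D^2})$ choices of $\gamma$. By Proposition 3 with $m=0$, each admits $O(q^{n-14s})$ texts. Since $4s\ge D-2p_0-K$, we have
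$$2^sq^{-14s}\le(4q)^{-13s/3}=O\big((4q)^{3p_0-13D/12}\big).$$
Moreover $(4q)^{3p_0}\le e^{0.02cn^{1/3}}$, and for every $D>0$,
$$\tfrac{13}{12}D\log4q+\pi^2n/D^2\ge\big(\tfrac{13}{12}\big)^{2/3}cn^{1/3}\ge1.05\,cn^{1/3}.$$
Summing over $s,t\le n$ gives $O(n^2(4q)^ne^{-1.03cn^{1/3}})=o(M_n)$ pairs.

*The case $H>2p_0$.* Fix $H,\rho,s,t$. We have
$$\max(\mu,r(v))\le L+\rho\le p_0<H\le m.$$
In the descent and the climb given by Lemma 1, mark the parts between the heights $L+\rho$ and $H$. The marked path and the value of $m$ determine both occurrences of $v$. So they determine $\alpha$ and $p$.

Remove the two marked runs, the first $\mu$ steps and the last $\mu$ steps. Three paths remain, with total length
$$\tau=2n-2\mu-2(H-L-\rho)=2(n-H+t+\rho).$$
Their endpoints are fixed by the order of the two runs and belong to $\{\mu,L+\rho,H\}$. These heights lie in $[\mu,U]$, within distance $\delta=t+\rho+4s$ of $\{\mu,U\}$.

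One of the three paths has length at least $\tau/3\ge n/3$. We apply the second bound of Proposition 4 to it, and the first bound to the other two. Counted with the weight $\kappa^{(\max\gamma-U-2)_+}\ge1$, the number of marked paths is
$$O\Big(\frac{2^s(\delta+1)^6}n\,\lambda_D^\tau\Big)=O\Big(\frac{2^s(\delta+1)^6}n\,4^{n-H+t+\rho}e^{-\pi^2n/D^2}\Big).$$
Here we used $H/D^2=o(1)$, which follows from $H\le6h_n$ and $D\ge2p_0-L$.

By Proposition 3, each marked path admits $O\big(q^{n-H-4\rho}q^{-14s}\exp(-q^{t-2}/48)\big)$ texts. We also have
$$(4q)^{n-H}=(4q)^{n-L-D}(4q)^{4s+t+K},\qquad4q^{-4}\le\tfrac14,\qquad2(4q)^4\le q^{13}.$$
The weighted number of concepts with parameters $H,\rho,s,t$ is therefore
$$O\Big(\frac{(4q)^{n-L}}n\,F_n(D)\cdot(\delta+1)^6\,4^{-\rho}\,q^{-s}\,(16q)^t\exp(-q^{t-2}/48)\Big).\tag{3}$$
For fixed $\rho,s,t$ the map $H\mapsto D$ is injective, so the first factor sums to at most $M_n$. The second factor has a convergent sum over $\rho,s,t\ge0$. Hence $N_n=O(M_n)$. $\square$

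## 8. Typical rays in terms of text vectors

Each $x^C$ is a $(\min,+)$ combination of the vectors $Y(b)$ with $b$ maximal in $C$ [GV, Section 7]. All of these vectors are needed, since the support of a minimum is the union of the supports.

**Theorem 2.** *Let $R_n\to\infty$ and let $C$ be a uniformly random concept of $\mathcal L_n$. With probability tending to $1$:*

1. *the longest text in $C$ has length within $R_nn^{1/6}$ of $h_n=(2\pi^2n/\log4q)^{1/3}$;*
2. *every text containing $C$ has length greater than $n-2h_n$;*
3. *$C$ has $(\frac12+o(1))n$ maximal elements.*

*Proof.* (1) All but $o(N_n)$ concepts are counted in (3), and the length of the longest text in $C$ is $\max\gamma$. The bound (3) includes the weight $\kappa^{(\max\gamma-U-2)_+}$. It therefore shows that $s$, $t$ and $\max\gamma-U$ are at most $L$ for all but $o(N_n)$ concepts. As $\max\gamma\ge H$, we get $\max\gamma=D+O(L)$. The values of $D$ with $|D-h_n|>\frac12R_nn^{1/6}$ contribute $o(M_n)$, as noted after (1).

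(2) Encoding by profiles shows that $O((4q)^{n-2h_n})=o(N_n)$ concepts containing $W$ lie in a text of length at most $n-2h_n$.

(3) Fix a small $\beta>0$. There are $(4q)^n$ pairs formed by a text of length $n$ and a sequence of $2n$ steps. By Theorem 1, any family making up a proportion $e^{-\Omega(n/L^2)}$ of them encodes only $o(N_n)$ concepts. We discard three such families.

- The path is a Dyck path whose number of peaks differs from $n/2$ by more than $\beta n$. The Chernoff bound applies.
- The path stays nonnegative and has height at most $2L$ at more than $\beta n$ times. From each such time, a random walk becomes negative within $L^2$ steps with probability bounded below. Taking successive such times at least $L^2$ apart gives the proportion $e^{-\Omega(n/L^2)}$.
- More than $\beta n$ windows of length $2L$ carry a text occurring twice in $w$. Then $J=\lfloor\beta n/(4L)\rfloor$ of them are at mutual distance at least $2L$. Lemma 2 with $m=0$ bounds the proportion by $\binom nJ2^J(2nq^{-2L})^{J/3}=e^{-\Omega(n)}$.

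Every maximal element of $C$ is the text of a peak. Conversely, peaks whose texts occur only once in $w$ give distinct maximal elements. In the remaining pairs, all but $2\beta n$ peaks are of this kind. So the number of maximal elements is within $3\beta n$ of $n/2$. $\square$

## 9. Some comments about the Isbell completion

1. The two subtext orders of [GV] behave very differently here. For the one sided order each $(w)_l$ is a chain, so every concept is principal and the Isbell completion has no rays other than those of the texts. For the two sided order it has $|\mathcal L_n|^{1+\log_q4-o(1)}$ rays. This is still polynomial in the number of texts, whereas $P(\mathcal L_n)$ has exponentially many extremal rays.

2. The probabilities determine the position of the rays but not their number. This uses the multiplicative assumption and the presence of the empty text, and we make no claim for a general directed metric.

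3. In categorical terms, Theorem 1 counts the presheaves which are weighted limits of representables, up to adding a constant.

4. We have determined $N_n$ up to constants depending on $q$. We do not know whether the ratio of $N_n$ to the expression in Theorem 1 converges. The floor at height $\lfloor\log_qn\rfloor$ suggests that it may oscillate. Vocabularies which grow with $n$ are not covered.
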